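\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\title{Energy decay for the damped wave equation\\ with damping measurable in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\Cm}{\overline{C}}
\newcommand{\Omegab}{\overline{\Omega}}
\newcommand{\nm}[1]{\| #1 \|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\maketitle

\begin{abstract}
The damped wave equation is studied on a compact Riemannian manifold, with damping that is only measurable in time. A boundary is allowed, provided rays have contact of finite order with it. For damping that is equicontinuous in space and bounded, or more generally uniformly integrable in time, it is shown that the energy decays exponentially, uniformly in the starting time, if and only if the time dependent geometric control condition holds. This removes continuity in time from a theorem of Kleinhenz. The decay follows from a bound on the energy lost in one time window, when the damping is bounded below on balls of a fixed radius around each ray at a measurable set of times. Up to a constant, the bound has the optimal dependence on the size of the damping and on the measure of this set, and it also yields non-exponential decay rates. The main tool is a Remez type inequality in time for the wave equation.
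\end{abstract}

\section{Introduction}

Let $(M,g)$ be a smooth compact Riemannian manifold and let $\Omega \subset M$ be a connected open set whose boundary is smooth or empty. Write $A$ for the self adjoint realization of $-\Delta_g$ on $L^2(\Omega)$, with the Dirichlet or the Neumann condition if $\p\Omega\neq\emptyset$. Its form domain $H$ is $H^1_0(\Omega)$ in the Dirichlet case and $H^1(\Omega)$ otherwise. In this paper a \emph{damping} is a Borel function $W \geq 0$ on $\Omegab \times [0,\infty)$ such that
$$
w(t) := \nm{W(\cdot,t)}_{L^\infty(\Omega)}
$$
is locally integrable on $[0,\infty)$. The associated damped wave equation is
\begin{equation}\label{DWE}
\begin{cases}
(\p_t^2 + A + W(x,t)\p_t)u=0, & (x,t) \in \Omega \times (0,\infty), \\
(u,\p_t u)|_{t=0} \in H \times L^2(\Omega).
\end{cases}
\end{equation}
The energy $E(u,t) = \frac{1}{2} \int_\Omega |\nabla_g u|^2 + |\p_t u|^2 \, dx_g$ of a solution satisfies
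\begin{equation}\label{energyid}
E(u,t_0)-E(u,t_1) = \int_{t_0}^{t_1}\int_\Omega W |\p_t u|^2 \, dx_g \, dt, \qquad 0 \leq t_0 \leq t_1.
\end{equation}
The basic question is whether there are $C,c>0$ such that every solution obeys
\begin{equation}\label{expdecay}
E(u,t_0+t) \leq C e^{-ct} E(u,t_0), \qquad t_0,t \geq 0.
\end{equation}

Below, a \emph{ray} is a unit speed generalized geodesic $\gamma:\Rb \to \Omegab$. As usual, $G^\infty=\emptyset$ means that no ray has contact of infinite order with $\p\Omega$. This is vacuous if $\p\Omega=\emptyset$, in which case rays are geodesics. Distances and open balls $B(x,r)$ refer to the intrinsic metric of $\Omegab$.

For continuous damping that is independent of time, \eqref{expdecay} is governed by the geometric control condition (GCC), which asks that every ray enter $\{W>0\}$ within a fixed time. Kleinhenz \cite{Kle22} introduced the following time dependent version.

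\begin{assumption}[Time dependent geometric control condition]\label{TGCC}
There are $T_0,\Cm>0$ such that
$$
\int_{t_0}^{t_0+T} W(\gamma(t),t) \, dt \geq \Cm\, T
$$
whenever $\gamma$ is a ray, $t_0 \geq 0$ and $T \geq T_0$.
\end{assumption}

He proved that Assumption \ref{TGCC} gives exponential decay if $G^\infty=\emptyset$ and $W$ is bounded and uniformly continuous on $\Omegab \times [0,\infty)$. For such $W$ he later proved the converse on manifolds without boundary \cite{Kle23}.

Uniform continuity in $t$ rules out damping that is switched on and off at arbitrary times. It also rules out smooth examples like $\sin^2(t^2)V(x)$, with $V \geq 0$ satisfying the GCC. This example satisfies Assumption \ref{TGCC}, but no uniformly continuous damping below it does. The first result of this paper is that no continuity in time is needed, and that boundedness can be relaxed as well. Set
$$
\omega(r,t) = \sup_{\dist(x,y) \leq r} |W(x,t)-W(y,t)|.
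$$

\begin{assumption}\label{reg}
For almost every $t$, $W(\cdot,t) \in C^0(\Omegab)$. Moreover
$$
\text{(i)} \ \ \lim_{r \to 0}\, \sup_{t_0 \geq 0} \int_{t_0}^{t_0+1} \omega(r,t) \, dt =0, \qquad
\text{(ii)} \ \ \lim_{K \to \infty}\, \sup_{t_0 \geq 0} \int_{t_0}^{t_0+1} (w(t)-K)_+ \, dt =0.
$$
\end{assumption}

This holds for every bounded damping for which the family $\{W(\cdot,t)\}_{t \geq 0}$ is equicontinuous. By dominated convergence, it also holds for every time periodic damping that is continuous in $x$, bounded or not.

\begin{theorem}\label{mainresult}
Suppose $G^\infty=\emptyset$ and let $W$ be a damping satisfying Assumption \ref{reg}. Then the exponential decay \eqref{expdecay} holds if and only if $W$ satisfies Assumption \ref{TGCC}.
\end{theorem}

Neither (i) nor (ii) can be omitted, see Section \ref{sharpsection}.

The decay comes from a quantitative estimate, which applies to discontinuous damping and does not need Assumption \ref{TGCC}. Fix $r>0$ and a compact interval $I \subset [0,\infty)$. For a ray $\gamma$ and a level $a>0$ let
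\begin{equation}\label{Fdef}
F(\gamma,a) = \{ t \in I : W(\cdot,t) \geq a \text{ almost everywhere on } B(\gamma(t),r) \}.
\end{equation}
This set is measurable by Fubini's theorem, and $|F(\gamma,a)|$ denotes its measure. Define
\begin{equation}\label{sigmadef}
m(I) = \int_I w(t) \, dt, \qquad
\sigma_r(I) = \inf_{\gamma} \, \sup_{a>0} \, \min\left( a\,|F(\gamma,a)|^3, \ \frac{|F(\gamma,a)|^2}{m(I)} \right),
\end{equation}
with $\sigma_r(I)=0$ if $m(I)=0$. The second entry of the minimum accounts for overdamping.

\begin{theorem}\label{rateresult}
Suppose $G^\infty=\emptyset$ and let $T,r>0$. There is $c>0$, depending only on $T$, $r$, $(\Omega,g)$ and the boundary condition, such that for every damping $W$, every $t_0 \geq 0$ and every solution of \eqref{DWE}
$$
E(u,t_0+T) \leq \exp\big(-c\, \sigma_r([t_0,t_0+T])\big)\, E(u,t_0).
$$
In particular, with $I_k=[kT,(k+1)T]$,
$$
E(u,t) \leq \exp\Big(-c \sum_{k=0}^{n-1} \sigma_r(I_k)\Big) E(u,0), \qquad t \geq nT.
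$$
\end{theorem}

The dependence of $c$ on $T$ and $r$ is not explicit. The dependence on the strength and the duration of the damping is optimal, in the following sense.

\begin{theorem}\label{sharpresult}
Let $T>0$. There is $C>0$ with the following property. Given any $a_k>0$ and $\ell_k \in (0,T/2]$, $k \geq 0$, there are intervals $J_k \subset I_k$ of length $\ell_k$ such that the damping $W=\sum_k a_k \chi_{J_k}(t)$, for which $\sigma_r(I_k)=\min(a_k\ell_k^3,\ell_k/a_k)$, admits a solution with
$$
E(u,nT) \geq \exp\Big(-C \sum_{k=0}^{n-1} \sigma_r(I_k)\Big) E(u,0)>0 \qquad \text{for all } n \geq 1.
$$
\end{theorem}

\begin{remark}
Here are two special cases of Theorem \ref{rateresult}.

(a) Suppose $W \leq 1$ and set
$$
\mu_k = \inf_\gamma \int_{I_k} \essinf_{B(\gamma(t),r)} W(\cdot,t) \, dt .
$$
Then $E(u,nT) \leq \exp(-c\sum_{k<n}\mu_k^3)E(u,0)$. Indeed, fix $\gamma$ and let $S=\sup_a a|F(\gamma,a)|^3$. Then $\mu_k \leq \int_0^1 |F(\gamma,a)|\,da \leq \frac32 S^{1/3}$. Since $m(I_k) \leq T$, the supremum in \eqref{sigmadef} is at least $S/\max(1,T^2)$.

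(b) Let $V \geq 0$ be continuous on $\Omegab$ and satisfy the GCC. There are $T,\delta,a_0>0$ such that, in each time window of length $T$, each ray has a subinterval of length $\delta$ on which $V \geq a_0$ on $B(\gamma(t),\delta)$. Take $p \in \Rb$, $q \geq 0$, and any Borel set $F$ with $|F \cap [t,t+\delta]|$ comparable to $(1+t)^{-q}$ for $t \geq 0$. For $W=(1+t)^p \chi_F(t) V(x)$ one finds
$$
\sigma_\delta(I_k) \geq c(1+k)^{-\theta}, \qquad \theta=\max(3q-p,\,p+q).
$$
So $E(u,t)\leq C\exp(-ct^{1-\theta})E(u,0)$ if $\theta<1$, and the decay is at least polynomial if $\theta=1$. Theorem \ref{sharpresult} produces the same exponent when $a_k=(1+k)^p$ and $\ell_k=\frac T2(1+k)^{-q}$.
\end{remark}

The role of the GCC for time independent damping was established in \cite{RT74, BLR92, BG97}, and averages of the damping along rays were used in \cite{Leb96}. Observability from open subsets of space-time under geometric control, and the resulting decay for time periodic damping, are due to \cite{LRLTT}. The closest results to ours are those of \cite{Kle22,Kle23}. Besides the equivalence recalled above, \cite{Kle23} gives non-exponential rates for some model families and for damping comparable to $b(t)\widetilde W(x,t)$. Here $b>0$ is decreasing, and $\widetilde W$ is bounded, uniformly continuous and satisfies Assumption \ref{TGCC}. In that case $\sigma_r(I_k) \geq c\,b((k+1)T)$ for suitable $r$ and $T$, so Theorem \ref{rateresult} contains this rate.

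Intermittent damping has a separate history. Criteria similar to the divergence of $\sum_k \sigma_r(I_k)$, including the exponent $3$, are known for oscillators \cite{PS94,Hat96}. They are also known for evolution equations whose damping is bounded below in all of space during a sequence of time intervals \cite{HMV05}. Periodic switching of a localized damping on a string is analyzed in \cite{MV02}. For damping $\alpha(t)V(x)$ with $\alpha$ measurable, \cite{HST12} reduces exponential decay to an observability inequality, verifies it for the wave equation when $V$ is bounded below, and shows that decay can fail for localized $V$. When $\alpha$ is bounded and $V$ is continuous, Theorem \ref{mainresult} determines exactly which pairs $(\alpha,V)$ give \eqref{expdecay}. Observability from measurable time sets for the Schr\"odinger equation is proved in \cite{BZ25}.

Roughness in space is a different matter. For time independent rough damping see \cite{BG20}. For general measurable subsets of space-time, geometric control does not imply observability of waves. This was discovered on the circle in \cite{NWX25}, where the observable sets are also characterized. See \cite{HX26} for the interval and \cite{Xia26,NX26} for counterexamples in planar domains. Corollary \ref{slices} below shows that, in any dimension and with $G^\infty=\emptyset$, there is no such obstruction for sets whose time slices are open.

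\section{Outline of Proof}\label{outlinesection}

Theorem \ref{rateresult} is a restatement of the following lower bound on the dissipated energy.

\begin{proposition}\label{dampedobs}
Suppose $G^\infty=\emptyset$ and let $T,r>0$. There is $c>0$ such that for every damping $W$, every interval $I=[t_0,t_0+T] \subset [0,\infty)$ and every solution of \eqref{DWE}
$$
c\, \sigma_r(I)\, E(u,t_0) \leq \int_I \int_\Omega W|\p_t u|^2 \, dx_g\, dt.
$$
\end{proposition}

This is proved in Section \ref{dampedsection} from two facts about the undamped equation
\begin{equation}\label{WE}
(\p_t^2+A)\psi=0, \qquad \psi \in C(\Rb;H)\cap C^1(\Rb;L^2(\Omega)).
\end{equation}
The first is known. It concerns open sets with the following property.

\begin{assumption}\label{openGCC}
The set $Q$ is relatively open in $\Omegab \times (0,T)$, and every ray $\gamma$ satisfies $(\gamma(t),t) \in Q$ for some $t \in (0,T)$.
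\end{assumption}

\begin{proposition}[{\cite[Theorem 1.8]{LRLTT}, \cite[Proposition 2.2]{Kle22}}]\label{openobs}
Suppose $G^\infty=\emptyset$ and $Q$ satisfies Assumption \ref{openGCC}. There is $C_Q>0$ such that all solutions of \eqref{WE} satisfy
$$
E(\psi,0) \leq C_Q \iint_Q |\p_t \psi|^2 \, dx_g \, dt.
$$
\end{proposition}

In the Neumann and boundaryless cases, \cite{LRLTT} requires data of mean zero, and \cite{Kle22} removes this requirement.

The second fact is the new ingredient. It passes from a measurable set of times to a whole interval, at the price of slightly shrinking the region in space. For $U \subset \Omegab$ write $U^\delta=\{x \in \Omegab : \dist(x,U) \leq \delta\}$.

\begin{proposition}\label{remez}
Let $J$ be a compact interval of length $\delta$, let $F \subset J$ be measurable with $|F|>0$, and let $U \subset \Omegab$ be relatively open. Then all solutions of \eqref{WE} satisfy
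$$
\sup_{t \in J} \nm{\p_t\psi(t)}_{L^2(U)} \leq \frac{12\,\delta}{|F|} \, \sup_{t \in F} \nm{\p_t \psi(t)}_{L^2(U^\delta)}.
$$
\end{proposition}

The proof is in Section \ref{remezsection}.

\begin{remark}
For a solution built from one eigenfunction and $U=\Omegab$, this is the two frequency case of the Tur\'an--Nazarov inequality \cite{Naz93}. The point is that the same bound holds locally in space for all solutions, with no error term and no restriction on the frequency.
\end{remark}

The decay statements now follow quickly.

\begin{proof}[Proof of Theorem \ref{rateresult}]
By \eqref{energyid} and Proposition \ref{dampedobs},
$$
E(u,t_0+T) \leq (1-c\,\sigma_r(I))E(u,t_0) \leq e^{-c\,\sigma_r(I)}E(u,t_0).
$$
The second statement follows by iteration, since the energy does not increase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainresult}, sufficiency]
Let $W$ satisfy Assumptions \ref{TGCC} and \ref{reg}, and put $T=T_0$. Choose $r,K>0$ so that for every interval $I \subset [0,\infty)$ of length $T$
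$$
\int_I \omega(r,t)\,dt \leq \frac{\Cm T}{4}, \qquad \int_I (w(t)-K)_+\,dt \leq \frac{\Cm T}{4}.
$$
In particular $m(I) \leq m_0:=KT+\Cm T/4$. Fix such an $I$ and a ray $\gamma$, and let $a=\Cm/4$ and $F=F(\gamma,a)$. If $t \in I \setminus F$ then $W(y,t)<a$ for some $y \in B(\gamma(t),r)$, so $W(\gamma(t),t) \leq a+\omega(r,t)$. For almost every $t \in F$ we have $W(\gamma(t),t) \leq K+(w(t)-K)_+$. Therefore
$$
\Cm T \leq \int_I W(\gamma(t),t)\,dt \leq aT+K|F|+\frac{\Cm T}{2},
$$
which gives $|F| \geq \ell := \Cm T/(4K)$. Thus $\sigma_r(I) \geq \sigma_0:=\min(a\ell^3,\ell^2/m_0)>0$ for every such $I$. By Theorem \ref{rateresult},
$$
E(u,t_0+t) \leq e^{-c\sigma_0 \lfloor t/T \rfloor} E(u,t_0), \qquad t_0,t \geq 0,
$$
and \eqref{expdecay} follows.
\end{proof}

The other half of Theorem \ref{mainresult} is proved in Section \ref{sharpsection}, together with Theorem \ref{sharpresult}.

\section{Proof of Proposition \ref{dampedobs}}\label{dampedsection}

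As in \cite{Kle22}, the damped solution is compared with the free wave that has the same data. This idea is due to Haraux \cite{Har89}, and a time dependent version appears in \cite{PS19}. The version below only involves the integral of $w$.

\begin{lemma}\label{compare}
Let $I=[t_0,t_0+T]$. Suppose $u$ solves \eqref{DWE}, $\psi$ solves \eqref{WE}, and $(u,\p_t u)=(\psi,\p_t\psi)$ at time $t_0$. Set $D=\int_I\int_\Omega W|\p_t u|^2\,dx_g\,dt$. Then
\begin{align}
\sup_{t \in I}\nm{\p_t\psi(t)-\p_t u(t)}_{L^2(\Omega)}^2 &\leq m(I)\, D, \label{compare1}\\
D &\leq \int_I\int_\Omega W|\p_t\psi|^2\,dx_g\,dt. \label{compare2}
\end{align}
\end{lemma}

\begin{proof}
The difference $z=\psi-u$ solves $(\p_t^2+A)z=W\p_t u$ and has zero data at $t_0$. By Duhamel's formula
$$
\p_t z(t)=\int_{t_0}^t \cos\big((t-s)\sqrt A\big)\, (W\p_t u)(s)\,ds.
$$
So for $t \in I$,
$$
\nm{\p_t z(t)}_{L^2} \leq \int_I w(s)^{1/2}\, \nm{(W^{1/2}\p_t u)(s)}_{L^2}\,ds \leq (m(I)D)^{1/2},
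$$
which is \eqref{compare1}. The energy identity for $z$ reads
$$
0 \leq E(z,t_0+T)=\operatorname{Re}\int_I\int_\Omega W\p_t u\,\overline{\p_t z}\,dx_g\,dt
=\operatorname{Re}\int_I\int_\Omega W\p_t u\,\overline{\p_t \psi}\,dx_g\,dt-D,
$$
and \eqref{compare2} follows from the Cauchy--Schwarz inequality.
\end{proof}

The plan is to cover space-time by a fixed finite family of small cells. By Proposition \ref{remez}, every ray passes through a cell on which $\p_t\psi$ is controlled by $D$. Proposition \ref{openobs} is then applied to the union of these cells.

\begin{proof}[Proof of Proposition \ref{dampedobs}]
Time translates of rays are rays, so after translating $W$ we may take $I=[0,T]$. Write $\sigma=\sigma_r(I)$ and $m=m(I)$. We may assume $\sigma>0$. Let $\psi$ and $D$ be as in Lemma \ref{compare}.

\emph{Step 1: the cells.} Choose an integer $N$ with $\delta:=T/N \leq r/4$, and set $J_j=[(j-1)\delta,j\delta]$ for $1 \leq j \leq N$. Cover $\Omegab$ by balls $U_i=B(x_i,\delta)$, $1 \leq i \leq P$. A cell is a set $U_i \times \mathring J_j$. Only finitely many sets are unions of cells. Let $C_*\geq 1$ be an upper bound for the constants $C_Q$ of Proposition \ref{openobs}, as $Q$ ranges over those unions which satisfy Assumption \ref{openGCC}. None of $N,P,C_*$ depends on $W$ or $u$.

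Put $C_0=1152\,(4N+2)\,T^2$, and call a cell $U_i \times \mathring J_j$ \emph{good} if
\begin{equation}\label{good}
\sup_{t \in J_j}\nm{\p_t\psi(t)}_{L^2(U_i)}^2 \leq \frac{C_0 D}{\sigma}.
\end{equation}

\emph{Step 2: every ray passes through a good cell.} Fix a ray $\gamma$. By \eqref{sigmadef} there is $a>0$ such that $\ell=|F(\gamma,a)|$ is positive and
\begin{equation}\label{achoice}
\frac{1}{a\ell^3} \leq \frac2\sigma, \qquad \frac{m}{\ell^2} \leq \frac2\sigma.
\end{equation}
For some $j$ the set $F'=F(\gamma,a)\cap J_j$ has $|F'| \geq \ell/N$. Let $t_*$ be the midpoint of $J_j$ and choose $i$ with $\gamma(t_*) \in U_i$. Then $(\gamma(t_*),t_*)$ lies in the cell $U_i \times \mathring J_j$, and the claim is that this cell is good.

For $t \in J_j$ we have $\dist(\gamma(t),x_i)<3\delta/2$, so
$$
U_i^\delta \subset B(\gamma(t),7\delta/2) \subset B(\gamma(t),r).
$$
By \eqref{Fdef}, $W \geq a$ almost everywhere on $U_i^\delta \times F'$. Hence
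$$
\int_{F'} \nm{\p_t u(t)}_{L^2(U_i^\delta)}^2\,dt \leq \frac Da.
$$
By Chebyshev's inequality there is a measurable $F'' \subset F'$, with $|F''| \geq |F'|/2 \geq \ell/(2N)$, on which
$$
\nm{\p_t u(t)}_{L^2(U_i^\delta)}^2 \leq \frac{2D}{a|F'|} \leq \frac{2ND}{a\ell}.
$$
Combining this with \eqref{compare1},
$$
\sup_{t \in F''}\nm{\p_t\psi(t)}_{L^2(U_i^\delta)}^2 \leq \Big(\frac{4N}{a\ell}+2m\Big)D.
$$
Now apply Proposition \ref{remez} to $F'' \subset J_j$. Since $12\delta/|F''| \leq 24T/\ell$,
$$
\sup_{t \in J_j}\nm{\p_t\psi(t)}_{L^2(U_i)}^2 \leq 576\,T^2\Big(\frac{4N}{a\ell^3}+\frac{2m}{\ell^2}\Big)D .
$$
By \eqref{achoice} this implies \eqref{good}.

\emph{Step 3: conclusion.} Let $Q$ be the union of the good cells. By Step 2 it satisfies Assumption \ref{openGCC}. There are at most $PN$ good cells, each of duration $\delta$, so
$$
E(u,0)=E(\psi,0) \leq C_*\iint_Q|\p_t\psi|^2\,dx_g\,dt \leq \frac{C_*PTC_0}{\sigma}\,D.
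$$
This proves the proposition with $c=(C_*PTC_0)^{-1}$.
\end{proof}

\begin{remark}
In \cite{Kle22} the uniformity in $t_0$ is obtained by applying the Arzel\`a--Ascoli theorem to the time translates of $W$, and this is where uniform continuity is used. Above, no limit of dampings is taken. The set $Q$ depends on $W$, $t_0$ and $u$, but it always belongs to the same finite family.
\end{remark}

As a by-product, Proposition \ref{openobs} extends to sets that are open only in the space variable.

\begin{corollary}\label{slices}
Suppose $G^\infty=\emptyset$. Let $Q \subset \Omegab \times (0,T)$ be a Borel set whose slices $Q_t=\{x:(x,t)\in Q\}$ are relatively open in $\Omegab$. If $|\{t \in (0,T): \gamma(t) \in Q_t\}|>0$ for every ray $\gamma$, then there is $C>0$ such that all solutions of \eqref{WE} satisfy
$$
E(\psi,0) \leq C\iint_Q|\p_t\psi|^2\,dx_g\,dt.
$$
\end{corollary}

\begin{proof}
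Take $W=\chi_Q$ and $I=[0,T]$, and write $F_\rho(\gamma)$ for the set \eqref{Fdef} with $a=1$ and radius $\rho$. Since the slices are open, $\bigcup_n F_{1/n}(\gamma)$ contains every $t$ with $\gamma(t)\in Q_t$. So for each $\gamma$ there is $\rho>0$ with $|F_{2\rho}(\gamma)|>0$. Any ray $\tilde\gamma$ that stays within $\rho$ of $\gamma$ on $I$ has $F_\rho(\tilde\gamma)\supset F_{2\rho}(\gamma)$. The set of rays is compact (Appendix \ref{rays}), so there are $r,\ell>0$ with $|F_r(\gamma)|\geq\ell$ for all $\gamma$. Thus $\sigma_r(I)>0$, and the result follows from Proposition \ref{dampedobs} and \eqref{compare2}.
\end{proof}

\section{Proof of Proposition \ref{remez}}\label{remezsection}

The idea is that, if $\p_t\psi$ is small near $U$ at a time $t$, then on $U$ it is almost odd under reflection in time about $t$. Two such reflections make a translation, and a bounded number of these translations lead from any point of $J$ to $F$.

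Say that $\tau,\tau' \in J$ are \emph{adjacent} if there are $t,t' \in F$ with
$$
2t-\tau=2t'-\tau'.
$$
Equivalently, the sets $2F-\tau$ and $2F-\tau'$ intersect, where $2F=\{2t: t\in F\}$. The next lemma is a measure version of the classical bound for the diameter of a graph in terms of its minimum degree, see \cite{EPPT89}.

\begin{lemma}\label{chain}
Any two points of $J$ are the endpoints of a chain $\tau_0,\dots,\tau_n \in J$ in which consecutive points are adjacent and $n+1 \leq 3\delta/|F|$.
\end{lemma}

\begin{proof}
By Steinhaus' theorem, $F-F$ contains a neighborhood of $0$. So any two sufficiently close points of $J$ are adjacent, and chains with the given endpoints exist. Take one with $n$ minimal. Then $\tau_i$ and $\tau_k$ are not adjacent when $|i-k|\geq2$. Therefore the sets $2F-\tau_k$, with $k$ even, are pairwise disjoint. There are at least $(n+1)/2$ of them and each has measure $2|F|$. All lie in $\{2t-\tau: t,\tau \in J\}$, which is an interval of length $3\delta$. Hence $(n+1)|F| \leq 3\delta$.
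\end{proof}

\begin{proof}[Proof of Proposition \ref{remez}]
Let $v=\p_t\psi$ and $\mu=\sup_{t\in F}\nm{v(t)}_{L^2(U^\delta)}$. By the spectral theorem
$$
v(t)=\cos(t\sqrt A)\,\p_t\psi(0)-\sin(t\sqrt A)\,\sqrt A\,\psi(0),
$$
so the addition formulas give d'Alembert's identity
$$
v(t+s)+v(t-s)=2\cos(s\sqrt A)\,v(t), \qquad s,t \in \Rb.
$$
Take $t \in F$, $\tau \in J$ and $s=\tau-t$, so that $|s| \leq \delta$. By finite speed of propagation, \eqref{fsp},
\begin{equation}\label{odd}
\nm{v(\tau)+v(2t-\tau)}_{L^2(U)} \leq 2\nm{v(t)}_{L^2(U^\delta)} \leq 2\mu.
\end{equation}
Suppose $\tau,\tau'$ are adjacent, with $2t-\tau=2t'-\tau'$ and $t,t' \in F$. Then
$$
v(\tau)-v(\tau')=\big[v(\tau)+v(2t-\tau)\big]-\big[v(\tau')+v(2t'-\tau')\big],
$$
and \eqref{odd} gives $\nm{v(\tau)-v(\tau')}_{L^2(U)} \leq 4\mu$.

Finally, let $\tau \in J$ be arbitrary and use Lemma \ref{chain} to join $\tau_0=\tau$ to a point $\tau_n \in F$. Then
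$$
\nm{v(\tau)}_{L^2(U)} \leq \nm{v(\tau_n)}_{L^2(U)}+4n\mu \leq 4(n+1)\mu \leq \frac{12\,\delta}{|F|}\,\mu. \qedhere
$$
\end{proof}

\section{Necessity and Sharpness}\label{sharpsection}

The necessity of Assumption \ref{TGCC} rests on Gaussian beams, as it does in \cite{Kle23}. Because of \eqref{compare2}, beams are only needed for the undamped equation, so the roughness of $W$ in time does not interfere.

\begin{proof}[Proof of Theorem \ref{mainresult}, necessity]
Assume \eqref{expdecay} and choose $T_1>0$ with $Ce^{-cT_1} \leq 1/2$. Fix a ray $\gamma$, an interval $I=[t_0,t_0+T_1] \subset [0,\infty)$ and $\e>0$. By Lemma \ref{beam} there is a solution $\psi$ of \eqref{WE} with energy $1$ and
$$
\int_{\Omega\setminus B(\gamma(t),\e)}|\p_t\psi(x,t)|^2\,dx_g \leq \e, \qquad t \in I.
$$
Let $u$ be the solution of \eqref{DWE} with the same data as $\psi$ at time $t_0$. By \eqref{energyid}, \eqref{compare2} and the bound $\nm{\p_t\psi(t)}_{L^2}^2 \leq 2$,
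\begin{align*}
\frac12 \leq E(u,t_0)-E(u,t_0+T_1) &\leq \int_I\int_\Omega W|\p_t\psi|^2\,dx_g\,dt \\
&\leq 2\int_I \big(W(\gamma(t),t)+\omega(\e,t)\big)\,dt+\e\, m(I).
\end{align*}
Letting $\e \to 0$ and using Assumption \ref{reg} gives $\int_I W(\gamma(t),t)\,dt \geq 1/4$. An interval of length $T \geq T_1$ contains at least $T/(2T_1)$ nonoverlapping intervals of length $T_1$. So Assumption \ref{TGCC} holds with $T_0=T_1$ and $\Cm=1/(8T_1)$.
\end{proof}

For Theorem \ref{sharpresult}, the damping is switched on just when one mode is at rest. This is the usual way to show that the exponent $3$ is optimal for oscillators, compare \cite{PS94,Hat96}.

\begin{proof}[Proof of Theorem \ref{sharpresult}]
Choose a real eigenfunction with $A\phi=\lambda^2\phi$, $\nm{\phi}_{L^2}=1$ and $\lambda \geq 2\pi/T$. When $W$ depends only on $t$, the function $u=y(t)\phi$ solves \eqref{DWE} if $y''+Wy'+\lambda^2y=0$. Its energy is $\mathcal E=\frac12((y')^2+\lambda^2y^2)$, and $\mathcal E'=-W(y')^2$. Take $y(0)=1$ and $y'(0)=0$.

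Suppose $W$ and $y$ have been constructed on $[0,kT]$. Continue with $W=0$ up to the first zero $s \geq kT$ of $y'$. Then $s \leq kT+\pi/\lambda \leq kT+T/2$. Put $J_k=[s,s+\ell_k]\subset I_k$, with $W=a_k$ on $J_k$ and $W=0$ on the rest of $I_k$. Drop the index $k$ and write $\sigma=\min(a\ell^3,\ell/a)$. This equals $\sigma_r(I_k)$, since $m(I_k)=a\ell$.

For $t \in J_k$ we have $\lambda|y(t)| \leq (2\mathcal E(s))^{1/2}$ and
$$
y'(t)=-\lambda^2\int_s^t e^{-a(t-\tau)}y(\tau)\,d\tau.
$$
Hence $|y'(t)|^2 \leq 2\lambda^2\min(\ell^2,a^{-2})\,\mathcal E(s)$, and integrating over $J_k$ gives
$$
\mathcal E(s+\ell) \geq (1-2\lambda^2\sigma)\,\mathcal E(s).
$$
If $4\lambda^2\sigma \leq 1$, the right side is at least $e^{-4\lambda^2\sigma}\mathcal E(s)$. If $4\lambda^2\sigma>1$, then $a \leq \ell/\sigma \leq 4\lambda^2\ell$, so $2a\ell \leq 2\lambda^2T^2 \leq 8\lambda^4T^2\sigma$. In this case $\mathcal E' \geq -2a\mathcal E$ gives $\mathcal E(s+\ell) \geq e^{-8\lambda^4T^2\sigma}\mathcal E(s)$.

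The energy is constant on the two remaining parts of $I_k$. So in both cases $\mathcal E((k+1)T) \geq e^{-C\sigma}\mathcal E(kT)$ with $C=8\lambda^4T^2$, and the theorem follows by induction.
\end{proof}

\begin{remark}
Take $\ell_k=2^{-k-1}T$ and $a_k=1/\ell_k$ in Theorem \ref{sharpresult}. The resulting damping does not depend on $x$ and has $m(I_k)=1$. It therefore satisfies Assumption \ref{TGCC} and part (i) of Assumption \ref{reg}. However $\sum_k\sigma_r(I_k)=\sum_k\ell_k^2<\infty$, so the energy of some solution does not tend to $0$. Thus (ii) cannot be weakened to a uniform bound on $\int_{t_0}^{t_0+1}w\,dt$.
\end{remark}

\begin{remark}
Part (i) cannot be dropped either, even for smooth bounded damping. The following example on $\Tb^d=\Rb^d/\Zb^d$ is an adaptation of the one found on the circle in \cite{NWX25}.

Split $\Rb/\Zb$ into the closed arcs $S=[0,2/3]$ and $S'=[2/3,1]$. Let $\Phi$ be a periodic Lipschitz function with slope $1$ on $S$ and slope $-2$ on $S'$. Then $\psi=\Phi(x_1+t)+\Phi(x_1-t)$ solves \eqref{WE}, has energy $4$, and $|\p_t\psi| \leq 3$. Let $Z \subset \Tb^d\times\Rb$ be the closed set where the phases $x_1+t$ and $x_1-t$ are both in $S$ or both in $S'$. Almost everywhere on $Z$ we have $\p_t\psi=0$. Choose a smooth $0 \leq W \leq 1$ with $W=1$ on $Z$, such that $\{W>0\}\setminus Z$ has measure at most $1/9$. By \eqref{energyid} and \eqref{compare2}, the solution of \eqref{DWE} with the same initial data as $\psi$ has energy at least $3$ for all time.

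Nevertheless Assumption \ref{TGCC} holds. Along a geodesic the two phases move at constant speeds, a fast one in $[1,2]$ and a slow one in $[0,1]$. A full passage of the slow phase through $S$ takes time at least $2/3$. So in any time interval of length $3$, the slow phase either stays in $S$ for time $2/3$ or stays in $S'$ for time $1$. In the first case the fast phase meanwhile covers an arc of length $2/3$, at least half of which is in $S$. In the second case it covers the whole circle, including $S'$. Either way the geodesic spends time at least $1/6$ in $Z$.
\end{remark}

\appendix
\section{Appendix}

\subsection{Solutions and Finite Speed of Propagation}

Since $w$ is locally integrable, Duhamel's formula and Gr\"onwall's inequality show that data in $H\times L^2(\Omega)$, prescribed at any time $t_0 \geq 0$, determine a unique solution $u\in C([0,\infty);H)\cap C^1([0,\infty);L^2(\Omega))$ of the damped equation. If $z$ is in this class and $(\p_t^2+A)z=f\in L^1_{\rm loc}([0,\infty);L^2(\Omega))$, then
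$$
E(z,t_1)-E(z,t_0)=\operatorname{Re}\int_{t_0}^{t_1}\int_\Omega f\,\overline{\p_t z}\,dx_g\,dt.
$$
Taking $z=u$ gives \eqref{energyid}.

For either boundary condition waves travel with speed at most one, see for instance \cite{Sik04}. That is, if $f\in L^2(\Omega)$ vanishes on $U^\delta$ and $|s| \leq \delta$, then $\cos(s\sqrt A)f$ vanishes on $U$. Since $\cos(s\sqrt A)$ has norm at most one, splitting a general $f$ into its parts inside and outside $U^\delta$ gives
\begin{equation}\label{fsp}
\nm{\cos(s\sqrt A)f}_{L^2(U)} \leq \nm{f}_{L^2(U^\delta)}, \qquad |s| \leq \delta.
\end{equation}

\subsection{Rays and Gaussian Beams}\label{rays}

Rays are the projections to $\Omegab$ of the generalized bicharacteristics of Melrose and Sj\"ostrand, parametrized by $t$. For their construction and the definition of $G^\infty$ see \cite{MS78}, \cite[Section 24.3]{Hor85} or \cite[Section 1.3]{LRLTT}. Every ray satisfies $\dist(\gamma(t),\gamma(s)) \leq |t-s|$.

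Assume $G^\infty=\emptyset$ and let $I$ be a compact interval. Call a ray \emph{transversal} on $I$ if it lies in $\Omega$ at the endpoints of $I$ and meets $\p\Omega$ only finitely often during $I$, each time transversally. The following standard facts are used.

\begin{enumerate}
\item Generalized bicharacteristics form a continuous flow on the compressed unit cosphere bundle, which is compact \cite{MS78}, \cite[Section 24.3]{Hor85}. In particular the rays form a compact subset of $C(I;\Omegab)$.
\item Almost every initial point and direction, with respect to Liouville measure, gives a ray that is transversal on $I$ \cite[Section 1.3]{SV97}.
\item If $\gamma$ is transversal on $I$ and $\e>0$, the Gaussian beam construction with reflections \cite{Ral82} provides a solution of \eqref{WE} with energy $1$ and
\begin{equation}\label{beameq}
\sup_{t \in I}\int_{\Omega\setminus B(\gamma(t),\e)}|\p_t\psi(x,t)|^2\,dx_g \leq \e.
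\end{equation}
\end{enumerate}

\begin{lemma}\label{beam}
Suppose $G^\infty=\emptyset$. For every ray $\gamma$, compact interval $I$ and $\e>0$, there is a solution of \eqref{WE} with energy $1$ that satisfies \eqref{beameq}.
\end{lemma}

\begin{proof}
By the first two facts there is a transversal ray $\tilde\gamma$ with $\dist(\gamma(t),\tilde\gamma(t))<\e/2$ on $I$. Apply the third fact to $\tilde\gamma$ and $\e/2$, and note that $B(\tilde\gamma(t),\e/2)\subset B(\gamma(t),\e)$.
\end{proof}

\end{document}
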